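\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{On the Last Zero and the Last Minimum of a Biased Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
Berend, Kontorovich, Reyzin and Robinson showed that the last time $T$ at which
an up-biased random walk attains its minimum satisfies
$\P(T\ge t)\le(1+\sqrt2)(4pq)^{t/2}$. We prove this in a few lines, with the
optimal constant $1$, by comparing two consecutive central binomial
coefficients. We also give short proofs of their theorems on corrupted intervals
and on learning thresholds.
\end{abstract}

\section{Introduction and previous work}

We revisit a basic question about a walk on the integers that steps up with
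probability $p>1/2$ and down with probability $q=1-p$: how late can it be found
at its lowest point? The main theorem of \citet[Theorem~1]{BKRR} says that the
last such time $T$ satisfies
\begin{equation}\label{eq:old}
\P(T\ge t)\le(1+\sqrt2)(4pq)^{t/2}.
\end{equation}
Our proof consists of two observations. The last minimum comes no later than the
last zero, and postponing the last zero by two steps multiplies its probability
by at most $4pq$.

The entire proof is in Section~\ref{sec:upper}. The remaining sections are
complements. Section~\ref{sec:exact} finds the exact tail of $T$,
Section~\ref{sec:int} treats corrupted intervals, and Section~\ref{sec:learn}
gives the application to learning.

\subsection{Random walks}

The strength of \eqref{eq:old} is that its constant does not depend on $p$.
Adding up Chernoff bounds over all times from $t$ onwards gives the right
exponent, but with a factor of order $(p-q)^{-2}$. \citet{BKRR} avoid this loss
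by computing the moment generating function of $T$ from a first-return
decomposition and the generating function of the Catalan numbers. They then apply
Markov's inequality and maximize over $p$.

The shortest alternative we know of uses the time-uniform Chernoff method
\citep{Ville,HRMS}. For $q>0$, one checks that $X_n=(q/p)^{S_n/2}$, where $S_n$
is the position of the walk, is a nonnegative supermartingale with $X_T\ge1$.
Ville's maximal inequality, which rests on optional stopping, then gives
$\P(T\ge t)\le\E[X_t]=(4pq)^{t/2}$. So the constant $1$ already follows from
known theory, and our contribution is the proof. It needs no generating function,
exponential moment, martingale, stopping time or maximal inequality, and it does
not use the gambler's ruin formula.

Splitting a walk at its last zero is classical. It is how
\citet[Chapter~III]{Feller} derives the arcsine law, and \citet{MK} compute the
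law of the last zero for biased walks of finite length. We know of no earlier
source that deduces \eqref{eq:old} from this decomposition.

\subsection{Intervals and learning under adversarial design}

The interval problem and the learning model considered below are those of
\citet{BKRR}. Labels are flipped independently, as in \citet{AL}, but the sample
points are arbitrary. The logarithmic growth of the best segment score in pure
noise, which we use in Section~\ref{sec:phantom}, is well known
\citep{ER,DK}; we reprove the case we need.

\section{Biased random walks}\label{sec:rw}

Fix $1/2<p\le1$ and $q=1-p$. Let $S_0=0$ and $S_n=Z_1+\dots+Z_n$, where the steps
are independent with $\P(Z_i=1)=p$ and $\P(Z_i=-1)=q$. By the law of large
numbers, $S_n\to\infty$ almost surely, so we may define
\[
T=\max\Big\{n\ge0: S_n=\min_{j\ge0}S_j\Big\},
\qquad
L=\max\{n\ge0: S_n=0\}.
\]
For $t\ge0$ we write $\tau=\lceil t/2\rceil$, and we read $0^0$ as $1$.

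\subsection{An upper bound on $\P(T\ge t)$}\label{sec:upper}

\begin{theorem}\label{thm:main}
For every $t\ge0$,
\[
\P(T\ge t)\le\P(L\ge t)\le(4pq)^{\tau}\le(4pq)^{t/2}.
\]
\end{theorem}

\begin{proof}
The walk goes from $S_T\le0$ to $+\infty$ by unit steps, so $T\le L$.

Let $c$ be the probability that the walk never returns to its starting point.
The time $L$ is even, and $L=2k$ means that $S_{2k}=0$ and that the walk never
returns afterwards. As the later steps are independent of the first $2k$,
\[
\P(L=2k)=c\binom{2k}{k}(pq)^k .
\]
Since $\binom{2k+2}{k+1}\big/\binom{2k}{k}=\frac{4k+2}{k+1}<4$, we have
$\P(L=2k+2)\le4pq\,\P(L=2k)$. Applying this $\tau$ times,
\[
\P(L\ge t)=\sum_{k\ge0}\P(L=2k+2\tau)
\le(4pq)^\tau\sum_{k\ge0}\P(L=2k)=(4pq)^\tau .
\]
The last inequality of the theorem holds because $4pq=1-(p-q)^2\le1$.
\end{proof}

The value of $c$ is never needed, because the probabilities $\P(L=2k)$ sum to
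$1$. This is also why no factor depending on $p$ appears.

\subsection{Exact analysis for $\P(T\ge t)$}\label{sec:exact}

From here on we allow ourselves two textbook facts
\citep[Chapters~III and~XIV]{Feller}. There are $C_k=\binom{2k}{k}/(k+1)$
nonpositive paths of length $2k$ from $0$ to $0$, and the gambler's ruin formula
states that
\begin{equation}\label{eq:ruin}
\P\Big(\min_{n\ge0}S_n\le-r\Big)=(q/p)^{\lceil r\rceil},\qquad r\ge0.
\end{equation}

\begin{theorem}\label{thm:exact}
For every integer $t\ge0$,
\[
\P(T\ge t)=(p-q)\,p\sum_{k\ge\tau}(2k+1-t)\,C_k(pq)^k .
\]
\end{theorem}

\begin{proof}
Let $H$ be the first time the walk reaches $1$. It is almost surely finite and
odd, and $\P(H=2k+1)=p\,C_k(pq)^k$. The event $T=n$ is the intersection of two
independent events: $S_n\le S_j$ for all $j\le n$, and $S_j>S_n$ for all $j>n$.
Reversing the order of the first $n$ steps turns the first event into $H>n$. By
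\eqref{eq:ruin}, the second has probability $p(1-q/p)=p-q$. Hence
\begin{equation}\label{eq:point}
\P(T=n)=(p-q)\,\P(H>n).
\end{equation}
Summing over $n\ge t$ gives $(p-q)\,\E[\max(H-t,0)]$, which is the stated sum.
\end{proof}

It follows that Theorem~\ref{thm:main} is sharp in two senses. By
\eqref{eq:point}, $\P(T\ge t)\ge1-t(p-q)$, which tends to $1$ as
$p\downarrow1/2$. So no constant below $1$ works in \eqref{eq:old}. Also, the
term $k=\tau$ and the bound $C_\tau\ge4^\tau/((\tau+1)(2\tau+1))$ show that the
base $4pq$ cannot be lowered.\footnote{The hypergeometric expression in Theorem~3
of \citet{BKRR} (arXiv version) is our sum with weight $k-\tau+1$ in place of
$2k+1-t$. This needs correcting: at $t=1$ it gives $q$, whereas
$\P(T\ge1)=1-(p-q)=2q$. The two weights are within a factor of $2$, so orders of
magnitude are unaffected.}

\section{Corrupted intervals}\label{sec:int}

For applications it is convenient to restate Theorem~\ref{thm:main}. Let $(Z_x)$
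be independent signs indexed by a finite set, each equal to $1$ with probability
$p$, and put $Z(A)=\sum_{x\in A}Z_x$. A \emph{chain} is a family of sets that is
totally ordered by inclusion.

\begin{corollary}\label{cor:chain}
The probability that a fixed chain contains a set $A$ with $|A|\ge t$ and
$Z(A)\le0$ is at most $(4pq)^{t/2}$.
\end{corollary}

\begin{proof}
Order the indices so that each set of the chain is an initial segment, and append
independent steps to obtain an infinite walk. If $Z(A)=S_{|A|}\le0$, then
$L\ge|A|$. Now apply Theorem~\ref{thm:main}.
\end{proof}

An \emph{interval} is a nonempty set of consecutive elements of $\{1,\dots,n\}$.
Label the points of an interval $I$ by $1$ and all other points by $-1$, and flip
each label independently with probability $q$. Write $\bar v(I')$ for the sum of
the resulting labels over an interval $I'$, and call $I'$ \emph{optimal} if it
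maximizes $\bar v$. Set $Z_x=-1$ if the label of $x$ was flipped and $Z_x=1$
otherwise. Then
\begin{equation}\label{eq:diff}
\bar v(I)-\bar v(I')=Z(I\triangle I').
\end{equation}

\subsection{Optimal intervals}

The following is Theorem~6 of \citet{BKRR}, with $3$ in place of a factor of
order $(p-q)^{-4}$.

\begin{theorem}
The probability that some optimal interval $I'$ has $|I\triangle I'|\ge t$ is at
most $3n(4pq)^{t/2}$.
\end{theorem}

\begin{proof}
Fix $a$ and let $b$ increase. The set $I\triangle[a,b]$ grows while $b$ is to the
left of $I$, shrinks while $b\in I$, and grows while $b$ is to the right of $I$.
So $3n$ chains cover all the sets $I\triangle I'$. By \eqref{eq:diff}, an optimal
$I'$ has $Z(I\triangle I')\le0$. Apply Corollary~\ref{cor:chain} to each chain.
\end{proof}

\subsection{Phantom intervals}\label{sec:phantom}

Fix $p<1$, and let $G$ be the event that some optimal interval is disjoint from
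$I$; such an interval is called a \emph{phantom}. Put $\lambda=\log(p/q)$ and
$D=(p-q)\lambda$, so that $D$ is the relative entropy $D(q\|p)$. Theorem~7 of
\citet{BKRR} is the following statement with the smaller quantity $D(1/2\|p)$ in
place of $D$ in the first case. We borrow their use of disjoint blocks.

\begin{theorem}
For every fixed $\varepsilon>0$, as $n\to\infty$,
\[
\P(G)\to
\begin{cases}
0,& |I|>(1/D+\varepsilon)\log n,\\
1,& |I|<(1/D-\varepsilon)\log n.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $M$ be the largest value of $\bar v$ on an interval disjoint from $I$ (or
$-\infty$ if there is none), and $M'$ its largest value on an interval meeting
$I$. Then $G=\{M\ge M'\}$. Put $s=(\log n)/\lambda$ and
$\gamma=\min(\varepsilon D,1)/2$. We have $(p-q)|I|>(1+2\gamma)s$ in the first
case and $(p-q)|I|<(1-2\gamma)s$ in the second.

In the first case, the law of large numbers gives
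$M'\ge\bar v(I)>(1+\gamma)s$ with probability tending to $1$. On the other hand,
\eqref{eq:ruin} and a union bound over left endpoints give
$\P(M\ge(1+\gamma)s)\le ne^{-\lambda(1+\gamma)s}=n^{-\gamma}$.

Consider the second case. If $I'$ meets $I$, then $I\triangle I'$ consists of two
disjoint, possibly empty runs, one starting from each end of $I$. By
\eqref{eq:diff}, $M'\le\bar v(I)+2R$, where $R\ge0$ is the greatest depth below
$0$ reached by the four walks that read the signs $Z_x$ inwards or outwards from
an end of $I$. By \eqref{eq:ruin}, $\P(R\ge r)\le4e^{-\lambda r}$. Also,
$\bar v(I)$ has mean below $(1-2\gamma)s$ and variance $O(s)$. So, by Chebyshev's
inequality, $M'<(1-\gamma)s-3$ with probability tending to $1$.

Now let $\ell=\lfloor(1-\gamma)s/(p-q)\rfloor$, and let
$j=\lfloor(\ell+1)p\rfloor$, a mode of the binomial distribution with parameters
$\ell$ and $p$. Since $|j-p\ell|\le1$, we have
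$(1-\gamma)s-3\le2j-\ell\le(1-\gamma)s+2$. An interval of length $\ell$ outside
$I$ has value $2j-\ell$ with probability
\[
\binom{\ell}{j}q^jp^{\ell-j}
=\binom{\ell}{j}p^jq^{\ell-j}\,e^{-\lambda(2j-\ell)}
\ge\frac{e^{-2\lambda}\,n^{\gamma-1}}{\ell+1}.
\]
There are at least $(n-|I|)/\ell-2$ disjoint such intervals, and their values are
independent. The probability that none has value $2j-\ell$ is therefore at most
$\exp(-\Omega(n^\gamma/\log^2n))$. So $M\ge(1-\gamma)s-3>M'$ with probability
tending to $1$.
\end{proof}

\section{An application to learning under adversarial design}\label{sec:learn}

\subsection{Learning thresholds}

Let $h_a$ be the indicator function of $[a,\infty)$. An arbitrary fixed finite
sample of real numbers is labeled by $h_{a^*}$, and each label is flipped
independently with probability $\eta<1/2$. An \emph{empirical risk minimizer} is
any $\hat a$ for which $h_{\hat a}$ disagrees with as few observed labels as
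possible. We obtain Theorem~12 of \citet{BKRR} with explicit
constants.\footnote{Their statement has $\eta-\eta^2$ inside the logarithm, while
their proof substitutes $4\eta-4\eta^2$. We follow the proof. The two give the
same order when $\eta$ is bounded away from $1/2$.}

\begin{theorem}
Suppose that each of $[a^*-\varepsilon,a^*)$ and $(a^*,a^*+\varepsilon]$ contains
at least $m\ge1$ sample points. Then, with probability at least
$1-2(4\eta(1-\eta))^{m/2}$, every empirical risk minimizer satisfies
$|\hat a-a^*|\le\varepsilon$. For $\eta>0$ and $0<\delta<1$, this probability is
at least $1-\delta$ whenever $m\ge m_0$, where
\[
m_0=\frac{2\log(2/\delta)}{\log\big(1/(4\eta(1-\eta))\big)}
\le\frac{2\log(2/\delta)}{(1-2\eta)^2}.
\]
\end{theorem}

\begin{proof}
Take $q=\eta$ and let the signs $Z_x$ record the flips as before. Let $A_a$ be
the set of sample points on which $h_a$ and $h_{a^*}$ differ. Then $h_a$ makes
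exactly $Z(A_a)$ more mistakes than $h_{a^*}$, so $Z(A_{\hat a})\le0$. The sets
$A_a$ with $a>a^*+\varepsilon$ form a chain, as do those with
$a<a^*-\varepsilon$, and all of them have at least $m$ elements. Apply
Corollary~\ref{cor:chain} to these two chains. The bound on $m_0$ follows from
$\log(1/x)\ge1-x$.
\end{proof}

\subsection{Discussion}

The proof of Theorem~\ref{thm:main} relies on two features of the simple walk: it
cannot jump over $0$, and the ratio of its consecutive return probabilities is
explicit. For general step distributions both can fail, and there the
supermartingale method remains the natural tool.

\end{document}
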